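# A Short Proof of Rotation-Invariance for Minimum-Distance Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews, Barnhard, and Carlson (2026) show that a Bayesian who summarizes the data by a minimum distance objective must, under independence and mean-zero conditions, hold a rotation-invariant prior on misspecification. They deduce that a $t$ interval around the pseudo-true value has exact average coverage for the true parameter. This paper gives a short proof that takes no derivatives. Rotating the data does not change the objective, which forces the log ratio of the rotated and original misspecification densities to be linear. A linear log ratio has mean zero, so the two densities coincide. The argument holds under weaker assumptions than the original. Short proofs of the accompanying results on posterior concentration are also given.

Keywords: Model Misspecification, Rotation-Invariance, Sufficiency

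JEL Codes: C11, C52

## 1 Introduction

When the moment conditions of an economic model fail, a minimum distance estimator still has a limit, known as the pseudo-true value. Inference on this limit is well understood (White 1982; Hall and Inoue 2003). Inference on the parameter that motivated the model requires some view of how the model fails.

One approach treats the failure as random. Chernozhukov, Hansen, Kong, and Wang (2026) give it a prior within a quasi-Bayesian analysis, while Kline (2026) takes the errors in the moments to be exchangeable. Andrews, Barnhard, and Carlson (2026, henceforth ABC) instead derive a restriction on the prior from the decision to use minimum distance. Their main theorem concerns priors under which misspecification has conditional mean zero and is conditionally independent of the Jacobian. If the objective summarizes the data for such a prior, then misspecification is rotation-invariant (their Lemma 2 and Proposition 1), and so a simple interval has exact average coverage (their Proposition 5).

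The difficulty lies in establishing rotation-invariance, and the only proof I know is ABC's.[^1] It splits a log density into three terms, computes mixed second derivatives, and separates the resulting matrix identity by perturbing the Jacobian. It then integrates an equality of Hessians and removes an exponential tilt by folding an integral across a hyperplane.

This paper compares each dataset with a rotated copy of itself. The two share an objective and hence a posterior, so the unknown function linking objective to posterior never enters. One subtraction shows that a log density ratio is additive, and the inequality $e^u\ge 1+u$ shows that it is zero. The proof needs only continuity of the misspecification density, and it allows the posterior to depend on the objective function in an arbitrary way.

Several ingredients are borrowed. Eliminating the nuisance terms in Bayes' rule, and using the mean-zero condition to remove a linear term, are ideas of ABC. Reduction to Cauchy's additive equation is a standard device for characterizing location families (see Duerinckx, Ley, and Swan 2014), and the last step is the equality case of the information inequality (Kullback and Leibler 1951). The passage from rotation-invariance to the $t$ distribution is classical (see Efron 1969; Davies and Dümbgen 2018) and is the one ABC use. The contribution here is the comparison with rotated data and the short route it opens.

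I prove all three of ABC's headline results: the characterization, posterior concentration together with its fragility, and coverage. One statement needs a qualification. The converse half of their Proposition 1 fails if the prior on the parameter may depend on the Jacobian. I give a counterexample and prove the equivalence with the missing condition included.

Section 2 fixes notation, and Sections 3 to 5 state the three results in turn. Proofs follow the references. The main theorem requires only those of Lemma 1 and Propositions 1 and 4.

## 2 Setting

### 2.1 Moments and Pseudo-True Values

An observed distribution $P\in\mathcal P$ determines a vector $Y\in\mathbb R^k$, a $k\times p$ matrix $X$ of full column rank, and a positive-definite weighting matrix $W$, where $k>p$. The parameter is $\theta\in\mathbb R^p$, and misspecification is measured by $\eta=Y-X\theta$ at the true $\theta$. The objective, pseudo-true value, and population $J$-statistic are

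$$
Q(\theta)=(Y-X\theta)'W(Y-X\theta),\qquad \theta_W=(X'WX)^{-1}X'WY,\qquad J=Q(\theta_W).
$$

Completing the square gives

$$
Q(\theta)=J+(\theta-\theta_W)'X'WX(\theta-\theta_W). \tag{1}
$$

### 2.2 Priors and Posteriors

For a prior $\pi$ on $(P,\theta)$, write $\pi_\theta(\theta|X)$ for the density of $\theta$ given $(W,X)$, and $\pi_\eta(\eta|\theta)$ for the density of $\eta$ given $(\theta,W,X)$. Dependence on $W$ is left implicit. When the posterior depends on $P$ only through $(Y,X,W)$, Bayes' rule gives

$$
\pi(\theta|P)=\frac{\pi_\theta(\theta|X)\,\pi_\eta(Y-X\theta|\theta)}{m(Y,X)}, \tag{2}
$$

where $m(Y,X)\in(0,\infty)$ is the integral of the numerator. As in ABC, conditional densities are fixed versions, and (2) is read as holding at every $P$ and $\theta$.

**Example: Gaussian Priors** Fix $\lambda,\mu\in\mathbb R^k$. Given $(W,X)$, let $\theta\sim N(X'\lambda,I_p)$ and $\eta\sim N(W^{-1}\mu,W^{-1})$ independently, and let $P$ carry no information beyond $(Y,X,W)$. Then

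$$
\pi(\theta|P)\propto\exp\left\{-\tfrac12\theta'\theta-\tfrac12Q(\theta)+(\lambda-\mu)'X\theta\right\}.\quad\triangle \tag{3}
$$

## 3 Sufficiency and Rotation-Invariance

### 3.1 Sufficiency of the Objective

ABC assume that the posterior has the product form

$$
\pi(\theta|P)=h(Q(\theta),W,\theta)\,\kappa(P) \tag{4}
$$

for a smooth non-negative function $h$ and a normalizing constant $\kappa(P)$. Only the following consequence of (4) is needed.

**Assumption 1** *Any two elements of $\mathcal P$ with the same matrix $W$ and the same function $Q(\cdot)$ yield the same posterior density.*

In particular the posterior depends only on $(Y,X,W)$, so (2) applies. The remaining conditions are ABC's, with continuity in place of differentiability.

**Assumption 2** *For each $W$, the density $\pi_\eta(\eta|\theta)$*

*(i) is strictly positive and continuous in $(\eta,\theta)$;*

*(ii) is the same for all $X$; and*

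*(iii) has mean zero for every $\theta$.*

*In addition, each $\pi_\theta(\cdot|X)$ has full support, and every pair $(Y,X)$ with $X$ of full column rank occurs together with each $W$.*

A prior that satisfies ABC's Assumptions 1 and 2 satisfies both assumptions above.

### 3.2 Characterization

**Lemma 1** *Under Assumptions 1 and 2, there is a positive function $f$ such that*

$$
\pi_\eta(\eta|\theta)=f(\eta'W\eta|\theta,W).
$$

The lemma cannot be obtained simply by matching factors in (2) and (4), because $\pi_\theta$ can offset an asymmetry in $\pi_\eta$.

**Example: Gaussian Priors (Continued)** If $\lambda=\mu\ne0$, then (3) has the form (4), yet $\pi_\eta$ is not rotation-invariant. Among the restrictions on the prior, only Assumption 2(iii) fails. Any proof must therefore use the mean-zero condition. $\triangle$

**Proposition 1** *Let Assumption 2 hold.*

*(a) Assumption 1 implies that, for all $P$,*

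$$
\pi(\theta|P)=\frac{\pi_\theta(\theta|X)f(Q(\theta)|\theta,W)}{\int\pi_\theta(\tau|X)f(Q(\tau)|\tau,W)\,d\tau}, \tag{5}
$$

*where $f\ge0$ and $\int f(\eta'\eta|\theta,W)\,d\eta<\infty$.*

*(b) The posterior has the form (4) for some $h\ge0$ if and only if (5) holds for such an $f$ and $\pi_\theta$ does not depend on $X$.*

Part (a) contains the "only if" half of ABC's Proposition 1. Part (b) gives the "if" half with $h=\pi_\theta f$. The smoothness that ABC require of $h$ holds when it is imposed on $\pi_\theta$ and $f$. Their statement does not mention the restriction on $\pi_\theta$, but it cannot be omitted.

**Example: Gaussian Priors (Continued)** If $\mu=0$ and $\lambda\ne0$, then Assumption 2 and (5) hold. The datasets $(Y,X)$ and $(-Y,-X)$ have the same objective, but by (3) their posteriors differ whenever $X'\lambda\neq0$. Hence (4) fails. $\triangle$

## 4 Priors with Vanishing Misspecification

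In this section $P$ is fixed and $\pi_\theta$ is any probability density. Consider the scale family

$$
\pi_{\eta,c}(\eta)=Cc^{-k/2}f(\eta'W\eta/c),\qquad c>0,
$$

where $C$ is a normalizing constant, and let $\pi_c(\theta|P)\propto\pi_\theta(\theta)f(Q(\theta)/c)$ be the posterior. Say that a family of posteriors *concentrates* if, for every $\varepsilon>0$, its mass on $\{\|\theta-\theta_W\|\ge\varepsilon\}$ tends to zero as $c\to0$.

**Assumption 3** *The function $f$ is positive and non-increasing, and $f(au)/f(u)\to0$ as $u\to\infty$ for each $a>1$.*

**Proposition 2** *Under Assumption 3, if $\pi_\theta$ is continuous and $\pi_\theta(\theta_W)>0$, then $\pi_c(\cdot|P)$ concentrates.*

This is ABC's Proposition 2. It follows from a single comparison of two level sets of $Q$, of the kind familiar from Laplace's method (see Hwang 1980).

To describe fragility, let $\pi^*_\eta(\eta|\theta)$ be a strictly positive conditional density with a well-defined posterior $\pi^*(\theta|P)$. For $\phi\in(0,1)$, let $\pi^\phi_c(\theta|P)$ be the posterior under the mixture $(1-\phi)\pi_{\eta,c}+\phi\pi^*_\eta$. The next result is ABC's Proposition 4.

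**Proposition 3** *Let Assumption 3 hold. If $J>0$, then $\pi_c^\phi(\theta|P)\to\pi^*(\theta|P)$ for every $\theta$ as $c\to0$. If $J=0$ and $\pi_\theta$ is as in Proposition 2, then $\pi_c^\phi(\cdot|P)$ concentrates.*

## 5 Coverage of the True Parameter

Fix $v\in\mathbb R^p\setminus\{0\}$ and $\beta\in(0,1)$. Let $\sigma_v^2=v'(X'WX)^{-1}v$, and let $t^*$ be the $1-\beta/2$ quantile of the $t_{k-p}$ distribution. ABC's interval is

$$
CI(P)=\left[v'\theta_W\pm t^*\sigma_v\sqrt{\frac{J}{k-p}}\right].
$$

**Proposition 4** *Under Assumptions 1 and 2,*

$$
\Pr\nolimits_\pi\{v'\theta\in CI(P)\mid W,X\}=\Pr\nolimits_\pi\{v'\theta\in CI(P)\}=1-\beta .
$$

This contains ABC's Proposition 5. The proofs treat $P$ only as an observation that determines $(Y,X,W)$. Letting that observation be a finite sample, or the data in the limit experiment for local misspecification, gives their Propositions 6 and 7.

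## 6 Conclusion

A Bayesian who retains only the minimum distance objective cannot tell a dataset from its rotations. Under ABC's conditions, this makes the effect of a rotation on the log density of misspecification linear, and the mean-zero condition makes it vanish. Their coverage guarantee therefore needs neither differentiability nor a product form for the posterior.

## 7 Proofs

**Proof of Lemma 1** Fix $W$ and a matrix $O$ with $O'WO=W$, so that $|\det O|=1$. The function

$$
\ell(\eta,\theta)=\log\frac{\pi_\eta(O\eta|\theta)}{\pi_\eta(\eta|\theta)}
$$

is continuous, and $\ell(0,\theta)=0$. Any two vectors with the same value of $\eta'W\eta$ are related by such an $O$, so it suffices to show that $\ell=0$.

Fix $X$. The datasets $(Y,X)$ and $(OY,OX)$ have the same objective, and hence the same posterior. By (2), wherever $\pi_\theta(\theta|X)>0$,

$$
\ell(Y-X\theta,\theta)=\log\frac{\pi_\theta(\theta|X)}{\pi_\theta(\theta|OX)}+\log\frac{m(OY,OX)}{m(Y,X)}.
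$$

Subtracting the case $Y=0$ shows that $\ell(Y-X\theta,\theta)-\ell(-X\theta,\theta)$ is constant over these $\theta$. They are dense, so by continuity it is constant over all $\theta$, and equals its value $\ell(Y,0)$ at $\theta=0$. For $\theta\ne0$, the vector $x=-X\theta$ takes every nonzero value as $X$ varies. Thus

$$
\ell(x+Y,\theta)=\ell(x,\theta)+\ell(Y,0)\qquad\text{for all }Y,\ x\ne0,\ \theta\neq0 .
$$

Letting $x\to0$ shows that $\ell$ does not depend on $\theta$. The display then says that $\ell$ is additive in $\eta$. It is therefore linear over the rationals and, being continuous, linear.

Under $\pi_\eta(\cdot|\theta)$ we now have $E[\ell]=0$ by Assumption 2(iii), while $E[e^\ell]=\int\pi_\eta(O\eta|\theta)\,d\eta=1$. Hence

$$
E\left[e^{\ell}-1-\ell\right]=0 .
$$

The integrand is continuous, non-negative, and positive wherever $\ell\ne0$. Since $\pi_\eta>0$, it follows that $\ell=0$. $\square$

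**Proof of Proposition 1** For (a), substitute Lemma 1 into (2). A change of variables gives $\int f(\eta'\eta|\theta,W)\,d\eta=(\det W)^{1/2}<\infty$.

For the "if" half of (b), take $h=\pi_\theta f$. Conversely, (4) implies Assumption 1 and so (5), with $f>0$. It remains to show that the added condition on $\pi_\theta$ is necessary. Comparing (4) with (5) at fixed $W$ gives $\pi_\theta(\theta|X)=b(P)H(Q(\theta),\theta)$, where $H=h/f$ and $b(P)>0$.

Given $\theta$, $\tau$, and $X$, we can arrange $Q(\theta)=Q(\tau)=u$ for any large $u$. To do so, take $Y=X(\theta+\tau)/2+z$ with $X'Wz=0$ and $z$ of suitable length, which is possible because $k>p$. Then $(\pi_\theta(\theta|X),\pi_\theta(\tau|X))$ is a multiple of $(H(u,\theta),H(u,\tau))$. Using the same $u$ for two matrices $X_1$ and $X_2$ yields

$$
\pi_\theta(\theta|X_1)\,\pi_\theta(\tau|X_2)=\pi_\theta(\theta|X_2)\,\pi_\theta(\tau|X_1).
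$$

Integrating over $\tau$ gives $\pi_\theta(\theta|X_1)=\pi_\theta(\theta|X_2)$. $\square$

**Proof of Proposition 2** By (1), there is $\delta>0$ such that $Q(\theta)\ge J+2\delta$ whenever $\|\theta-\theta_W\|\ge\varepsilon$. The set $\{Q\le J+\delta\}$ is a neighborhood of $\theta_W$, so it has prior mass $\rho>0$. By Assumption 3,

$$
\int_{\|\theta-\theta_W\|\ge\varepsilon}\pi_c(\theta|P)\,d\theta\le\frac{f((J+2\delta)/c)}{\rho\,f((J+\delta)/c)}\to0 .\qquad\square
$$

**Proof of Proposition 3** Let $m_c=\int\pi_\theta(\theta)\pi_{\eta,c}(Y-X\theta)\,d\theta$, and define $m^*\in(0,\infty)$ likewise from $\pi_\eta^*$. Then

$$
\pi_c^\phi(\theta|P)=\frac{(1-\phi)\,\pi_\theta(\theta)\pi_{\eta,c}(Y-X\theta)+\phi\, m^*\pi^*(\theta|P)}{(1-\phi)\,m_c+\phi\, m^*}. \tag{6}
$$

Suppose $J>0$, and let $S=\{\eta:J/2\le\eta'W\eta\le J\}$. Since $Q\ge J$ and $f$ is non-increasing,

$$
m_c\le\sup_\theta\pi_{\eta,c}(Y-X\theta)\le\frac{1}{\operatorname{vol}(S)}\int_S\pi_{\eta,c}(\eta)\,d\eta .
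$$

The right side tends to zero, because $\pi_{\eta,c}$ is the density of $\sqrt c$ times a fixed random vector. So (6) tends to $\pi^*(\theta|P)$.

Suppose $J=0$. Substituting $\theta=\theta_W+\sqrt c\,u$ and using (1),

$$
m_c=Cc^{(p-k)/2}\int\pi_\theta(\theta_W+\sqrt c\,u)\,f(u'X'WXu)\,du .
$$

The integral has a positive lower limit by Fatou's lemma, and $k>p$, so $m_c\to\infty$. Thus (6) is a mixture of $\pi_c(\cdot|P)$ and $\pi^*(\cdot|P)$ whose weight on the first tends to one, and Proposition 2 applies. $\square$

**Proof of Proposition 4** Condition on $(W,X,\theta)$. By Lemma 1, the density of $z=W^{1/2}\eta$ depends only on $\|z\|$. The vector $e_0=W^{1/2}X(X'WX)^{-1}v/\sigma_v$ has unit length and lies in the column space of $W^{1/2}X$. Let $e_1,\dots,e_{k-p}$ be an orthonormal basis for the orthogonal complement of that space. Then $v'(\theta_W-\theta)=\sigma_v e_0'z$ and $J=\sum_{j=1}^{k-p}(e_j'z)^2$, so the interval covers $v'\theta$ exactly when

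$$
|e_0'z|\le t^*\sqrt{\frac1{k-p}\sum_{j=1}^{k-p}(e_j'z)^2}.
$$

This set of $z$ is a cone. By polar coordinates, it has the same probability under every density that depends only on $\|z\|$, so we may take $z\sim N(0,I_k)$. The variables $e_0'z,\dots,e_{k-p}'z$ are then independent standard normals, and the probability is $1-\beta$ by the definition of the $t_{k-p}$ distribution. Averaging over $\theta$, and then over $(W,X)$, gives both equalities. $\square$

[^1]: All references and comparisons are to the April 2026 version of ABC. Drafts circulated in 2024, and I have not examined their proofs.
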